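# MATCHED WEIGHT DECAY: WHEN SCALE-INVARIANT SGD TRACKS A DIFFUSING TARGET OPTIMALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a scale-invariant loss, weight decay and gradient noise drive the effective step of SGD toward an equilibrium. We determine when this is the best possible step for a target that performs a random walk on the sphere. The rule is to set the decay multiplier $1-\eta\lambda$ equal to the target's one-step autocorrelation $\alpha$, which is the only quantity that must be known. In a noisy alignment benchmark with $4/5\le\alpha<1$, SGD reaches the alignment of the Kalman filter if and only if its directional forcing tends to $\alpha^{-2}$. This holds for every learning rate, initialization and positive noise level. We then treat losses with several blocks, an approximately homogeneous minimum and persistent noise with finite moments, under drift of size $t^{-p}$ with $0<p\le1/2$. When the noise energy at the target is constant, we find the exact almost-sure leading term of the cumulative loss on runs that track the target. Matched decay is its unique minimizer, whatever the curvature. For regular likelihood models with isotropic drift and blockwise isotropic Fisher information, no estimator has a smaller leading term. In particular, under this drift, momentum-free SGD with matched decay is asymptotically optimal among all estimators for normalized logistic regression with isotropic Gaussian inputs, from every initialization and at every learning-rate scale.

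## 1 INTRODUCTION

Normalization gives SGD a feedback loop. A large gradient lengthens a scale-invariant weight vector and slows its later rotation, while weight decay shortens the vector and speeds the rotation up. This loop is known to give convergence rates of the right order with little tuning (Arora et al., 2019; Li et al., 2022). Those guarantees leave open whether it selects the step that a fully informed designer would choose.

The loop has an exact description (Amin et al., 2026). With effective step $\Phi_t$, squared scale-free gradient norm $U_t$ and decay multiplier $a_t=1-\eta_t\lambda_t>0$,

$$\Phi_{t+1}=\frac{B_t\Phi_t}{1+\Phi_t^2U_t},\qquad B_t=\frac{\eta_{t+1}}{\eta_ta_ta_{t+1}}.\tag{1}$$

Anonymous (2026) calls $B_t$ the *directional forcing* and derives an optimal forcing path for a noisy alignment problem. That path depends on the noise level and the initial alignment, and it requires one particular value of $\Phi_0$. We ask whether a single forcing path, fixed in advance, can be optimal for all of these at once.

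For the static benchmark the answer is no (Proposition 1). It becomes yes when the target diffuses. The best learner then rotates as fast as its target, and the feedback in (1) regulates precisely the speed of rotation. The resulting prescription, which we call *matched decay*, is

$$1-\eta_t\lambda_t=\alpha_t,$$

where $\alpha_t$ is the cosine between consecutive targets. The contributions are:

- **A characterization of optimal forcing.** In the alignment benchmark with fixed $\alpha\in[4/5,1)$, SGD reaches the best possible limiting alignment exactly when $B_t\to\alpha^{-2}$ (Theorem 1). The limit is that of the Kalman filter. No small-step approximation is used.
- **A loss law for coupled blocks.** For polynomially vanishing drift, we compute the leading cumulative loss on runs that track the target (Theorem 2). The assumptions are persistent noise with finite moments, constant noise energy at the target, and an approximately homogeneous minimum. Matched decay finds the optimal step in every block. For varying noise energy and drift decaying more slowly than $t^{-1/2}$, it does at least as well as tuning one step constant per block.
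- **Conditions for tracking.** Tracking holds almost surely from any initialization when each block's mean negative gradient points toward its target. For the other losses of Theorem 2, it holds with high probability from a late warm start (Theorem 3).
- **Optimality among all estimators.** For regular likelihood models with isotropic drift and blockwise isotropic Fisher information, an almost-sure lower bound matches the loss of SGD, including its constant (Theorem 4).

## 2 Related work

The equilibrium of normalized layers, with squared angular step near $2\eta\lambda$, is well established (van Laarhoven, 2017; Li et al., 2020; Wan et al., 2021; Kosson et al., 2024). Arora et al. (2019) and Li et al. (2022) prove stationarity rates up to constants or logarithms. Anonymous (2026) classifies effective steps under power-law forcing and supplies the static benchmark that we set in motion. For static targets, Graldi et al. (2026) minimize a last-iterate upper bound over rotational schedules, and Yu et al. (2026) optimize a continuous-time alignment model. Our results concern the realized loss of native SGD, and compare it with lower bounds.

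The balance between gradient noise and lag is classical in adaptive filtering (Widrow et al., 1976; Benveniste et al., 1990; Vlaski et al., 2020). Equation (13) below is a pathwise spherical version of it. Cutler et al. (2023) give finite-time tracking bounds, and Kushner & Yang (1995) learn the gain through an auxiliary recursion. Biehl & Schwarze (1993) study Hebbian learning with weight decay for a drifting perceptron. Closest in spirit is Aitchison (2020), who derives AdamW-like updates from an approximate Kalman filter. There, weight decay is the prediction step and an explicit variance recursion supplies the gain. We show that the weight norm of plain SGD supplies the optimal gain by itself. Posterior Cramér–Rao bounds (Tichavský et al., 1998) control filtering error in expectation. Our almost-sure bound instead adapts a time-reversal idea from Sagawa & Ueda (2010).

## 3 Directional dynamics with a moving target

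**Learner and target.** Let $w=(w^1,\dots,w^m)$ with $w^i\in\mathbb R^{d_i+1}\setminus\{0\}$ and $d_i\ge1$. Each sample loss $\ell_t$ is invariant under positive rescaling of each block. We omit the block index in formulas about one block. Put $u_t=w_t/\|w_t\|$, $\bar g_t=\nabla\ell_t(u_t)\perp u_t$ and $U_t=\|\bar g_t\|^2$. The update $w_{t+1}=a_tw_t-\eta_t\nabla\ell_t(w_t)$ gives (1) and

$$u_{t+1}=\frac{u_t-\Phi_t\bar g_t}{n_t},\qquad n_t=\sqrt{1+\Phi_t^2U_t},\tag{2}$$

with $\Phi_t=\eta_t/(a_t\|w_t\|^2)$. Each block has a unit target that moves by

$$z_{t+1}=\alpha_tz_t+\sqrt{1-\alpha_t^2}\;\omega_t,\qquad 0<\alpha_t\le1.\tag{3}$$

Here $\omega_t\perp z_t$ is a unit vector with mean zero given the past and the current sample. It may be anisotropic and dependent across blocks. The σ-field $\mathcal F_t$ contains the history through $(u_t,\Phi_t,z_t)$, before sample $t$ is drawn.

**Why the curvature drops out.** Define

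$$q_t=\langle u_t,z_t\rangle,\quad q_t^+=\langle u_{t+1},z_t\rangle,\quad G_t=\langle\bar g_t,u_t-z_t\rangle,\quad W_t=\langle u_{t+1},\omega_t\rangle.$$

Then $n_tq_t^+=q_t+\Phi_tG_t$ and $q_{t+1}=\alpha_tq_t^++\sqrt{1-\alpha_t^2}\,W_t$. Combining them gives the exact identity

$$G_t=\frac{q_{t+1}-q_t}{\Phi_t}+q_t^+\left(\frac{\Phi_tU_t}{1+n_t}+\frac{1-\alpha_t^2}{(1+\alpha_t)\Phi_t}\right)-\frac{\sqrt{1-\alpha_t^2}}{\Phi_t}W_t.\tag{4}$$

Informally, the first term on the right telescopes and the last is centered. Near a minimum, the mean of $G_t$ is a fixed multiple of the excess loss. With mean energy $v$, the loss is therefore about proportional to $\Phi v+(1-\alpha^2)/\Phi$, which is smallest when $\Phi^2v=1-\alpha^2$. At a constant learning rate, the equilibrium of (1) has $\Phi^2v\approx1-a^2$. The two conditions agree for every $v$ when $a=\alpha$. The following sections make this rigorous.

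## 4 An exactly solvable tracking benchmark

Take one block in dimension at least three, constant $\alpha_t=\alpha$, and loss $\mu(1-\langle u,z_t\rangle)$ with $\mu>0$. As in Anonymous (2026), use

$$\bar g_t=\mu(q_tu_t-z_t+\xi_t),\qquad \|\xi_t\|^2=v>0,\qquad \xi_t\perp u_t,z_t,$$

with centered $\xi_t$. Let $\omega_t$ also be orthogonal to $u_{t+1}$. Writing $\phi_t=\mu\Phi_t$, $S=1-q^2$ and $U(q)=S+v$, we obtain

$$q_{t+1}=\alpha F(q_t,\phi_t),\qquad \phi_{t+1}=\frac{B_t\phi_t}{1+\phi_t^2U(q_t)},\qquad F(q,\phi)=\frac{q+\phi S}{\sqrt{1+\phi^2U(q)}}.\tag{5}$$

For $\alpha<1$, let $q_*=\sqrt{1-S_*}$, where $S_*\in(0,1)$ is the unique solution of

$$S_*=1-\alpha^2+\alpha^2\frac{vS_*}{S_*+v}.\tag{6}$$

**Theorem 1 (Optimal forcing).** *Fix $\alpha\in(0,1)$, $\mu,v,\Phi_0>0$ and $q_0\in[-1,1]$.*

1. *Every sequence of positive steps has $\limsup_tq_t\le q_*$.*
2. *If $\alpha\ge4/5$, then for every positive forcing sequence,*
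$$q_t\to q_*\quad\Longleftrightarrow\quad B_t\to\alpha^{-2}.\tag{7}$$
*In particular, every constant learning rate with $1-\eta\lambda=\alpha$ attains $q_*$.*

The range $\alpha\ge4/5$ lets the target turn by 36 degrees at every step. The proof shows that optimality forces $\Phi_t\to S_*/(\mu q_*(S_*+v))$. Thus the optimal *step* depends on the loss scale and the noise, whereas the optimal *forcing* depends on neither. Global convergence follows from a monotonicity property of (5) on its limit set. Appendix A contains the proofs for this section.

Equation (6) is the steady-state Riccati equation of the Kalman (1960) predictor. To make this precise, let $z_t\sim N(0,I_D/D)$ be a stationary Gaussian autoregression with coefficient $\alpha$. Observe $X_t=\mu(z_t-\xi_t)$ with independent $\xi_t\sim N(0,vI_D/D)$.

**Corollary 1 (SGD attains the Kalman limit).** *Let $\alpha\in[4/5,1)$. Run SGD on $\ell_t(w)=-\langle w,X_t\rangle/\|w\|$ from a deterministic $w_0\ne0$, with $1-\eta\lambda=\alpha$ and with $\eta>0$ and $\|w_0\|$ independent of $D$. Then*

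$$\lim_{t\to\infty}\lim_{D\to\infty}\mathbb E\langle u_t,z_t\rangle=q_*.$$

*Every unit vector $\hat u_t$ computed from $X_0,\dots,X_{t-1}$ has $\mathbb E\langle\hat u_t,z_t\rangle\le q_*$.*

The motion of the target is essential. For a static target, Anonymous (2026) shows that the optimal error has order $1/t$. No single forcing path achieves even this order for all initial norms.

**Proposition 1 (Static obstruction).** *Let $\alpha=1$ and $q_0\in(0,1)$. No fixed forcing sequence gives $1-q_t=O(1/t)$ for every $\Phi_0>0$.*

## 5 How forcing controls the tracking loss

We now allow random gradient energies, coupled blocks and general landscapes. Letting the drift vanish slowly yields exact statements about a single run.

**Drift and forcing.** Start at time $t_0\ge1$. Fix $0<p\le1/2$, put $\epsilon_t=t^{-p}$, and assume

$$1-(\alpha^i_t)^2=\rho_i\epsilon_t^2,\qquad\rho_i\ge0.\tag{8}$$

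Throughout Sections 5 and 6, SGD uses positive deterministic forcing of the form

$$B^i_t=\frac{\epsilon_{t+1}}{\epsilon_t}\,(1+\kappa^i_t\epsilon_t^2),\qquad\kappa^i_t\to\kappa_i>0.\tag{9}$$

The forcing is *matched* if $\kappa_i=\rho_i$ for all $i$. For positive $\rho_i$, it is realized by $\eta_t=\eta\epsilon_t$ and $a_t^i=\alpha_t^i$, with any $\eta>0$. One learning rate and one decay coefficient suffice when all blocks drift equally fast.

**Assumptions.** Let $f(u,z)\ge0$ be a bounded excess loss on the product of spheres, with $f(z,z)=0$. Write $A_i(u,z)=\langle\operatorname{grad}_if(u,z),u^i-z^i\rangle$ and $A=\sum_iA_i$. At nonsmooth points, grad may be any fixed subgradient selection.

- **(A1) Oracle.** $\mathbb E[\bar g^i_t\mid\mathcal F_t]=\operatorname{grad}_if(u_t,z_t)$ and $\mathbb E[U^i_t\mid\mathcal F_t]=V_i(u_t,z_t)$, with $V_i$ continuous and strictly positive. Each conditional moment of $\|\bar g^i_t\|$ has a deterministic bound, uniform in $t$.
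- **(A2) Local shape.** There are $k\ge1$ and $\mu>0$ such that, uniformly as $\|u-z\|\to0$, we have $f\ge\mu\|u-z\|^k$ and $A=(k+o(1))f$.

Assumption (A2) is an approximate Euler relation. It holds with $k=2$ for any jointly $C^2$ loss whose Hessian in $u$ is positive definite at $u=z$, however the blocks are coupled. It also permits sharp minima such as $\|u-z\|$ and flat minima such as $\|u-z\|^4$.

Define the energy at the target, the cumulative loss and its normalization by

$$v_i(z)=V_i(z,z),\qquad R_T=\sum_{t<T}f(u_t,z_t),\qquad E_T=\sum_{t<T}\epsilon_t.$$

A run *tracks* if $\|u_t-z_t\|\to0$. For comparison, a *regular rule* runs (2) with any $\mathcal F_t$-measurable steps that satisfy, almost surely in every block,

$$\Phi_t\asymp\epsilon_t,\qquad\sum_{t<T}\big|\Phi_{t+1}^{-1}-\Phi_t^{-1}\big|=O(E_T).\tag{10}$$

Such a rule may know the model and the current target. Examples are $\Phi_t^i=c_i\epsilon_t$ and, as shown in Appendix B, SGD with (9).

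**Theorem 2 (Loss law).** *Assume (8), (A1) and (A2). Each statement holds almost surely on the event that the run concerned tracks.*

1. *Suppose $v_i(z_t)=v_i$ for all $t$. Then SGD has $\Phi^i_t\sim\epsilon_t\sqrt{\kappa_i/v_i}$ and*
$$\frac{R_T}{E_T}\longrightarrow\frac1{2k}\sum_i\sqrt{v_i}\left(\sqrt{\kappa_i}+\frac{\rho_i}{\sqrt{\kappa_i}}\right).\tag{11}$$
*Every regular rule has $\liminf R_T/E_T\ge k^{-1}\sum_i\sqrt{\rho_iv_i}$. SGD attains this value if and only if its forcing is matched.*
2. *Suppose $p<1/2$ and all $\rho_i>0$, and allow $v_i(z)$ to vary. Put $\bar v_{i,T}=E_T^{-1}\sum_{t<T}\epsilon_tv_i(z_t)$. Then matched SGD satisfies*
$$\frac{R_T}{E_T}\le\frac1k\sum_i\sqrt{\rho_i\bar v_{i,T}}+o(1),\tag{12}$$
*and every rule $\Phi^i_t=c_i\epsilon_t$ with $c_i>0$ satisfies the reverse inequality.*

Both parts follow from a summed form of (4). For every regular rule that tracks,

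$$R_T=\frac1{2k}\sum_{t<T}\sum_i\left(\Phi^i_t\,v_i(z_t)+\frac{\rho_i\epsilon_t^2}{\Phi^i_t}\right)+o(E_T).\tag{13}$$

The right side separates over blocks even when the loss does not. Each norm can therefore solve its own part of the tuning problem.

Equation (11) also gives a sensitivity curve that is the same for all these models. A mismatched block pays the factor $\cosh(\frac12\log(\kappa_i/\rho_i))$, about 6% for an error of a factor of two. The realization $\eta_t=\eta\epsilon_t$, $a_t=\alpha_t$ has $\lambda_t$ asymptotically proportional to $\eta_t$. Defazio (2025) proposed this coupling to keep norms steady, and here it comes with an optimality guarantee.

**Theorem 3 (Tracking).** *Assume (8) and (A1), and run SGD with (9).*

1. *Suppose that, for some $\mu>0$ and all $i,u,z$,*
$$A_i(u,z)\ge\mu\,(1-\langle u^i,z^i\rangle^2).\tag{14}$$
*Then the run tracks almost surely, for every initial direction and all $\Phi^i_{t_0}>0$.*
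2. *Suppose instead that (A2) holds. For each compact $K\subset(0,\infty)$ there are $\delta,C>0$, independent of $t_0$, with the following property. If $\|u_{t_0}-z_{t_0}\|\le\delta$ and $\epsilon_{t_0}/\Phi^i_{t_0}\in K$ for all $i$, the run tracks with probability at least $1-C/t_0$.*

Condition (14) includes population-normalized least squares with any positive definite Gaussian input covariance (Appendix C.3).

**Corollary 2 (Harmonic learning rate).** *Let $\eta_t=c/t$, with constant $\lambda$ and $1/4<c\lambda<t_0$. Let $p=1/2$ and $\rho_i=\rho$. Under the assumptions of Theorem 2(1), almost surely on the tracking event,*

$$R_T\sim\frac{\sqrt T}{k}\cdot\frac{\kappa+\rho}{\sqrt\kappa}\sum_i\sqrt{v_i},\qquad\kappa=2c\lambda-\tfrac12.$$

*For $\rho>0$, the unique minimizer is $c\lambda=1/4+\rho/2$.*

Indeed, $B_t=1-(1-2c\lambda)/t+O(t^{-2})$, which is (9) with this $\kappa$, and $E_T\sim2\sqrt T$. Anonymous (2026) identifies the threshold $c\lambda=1/4$ and proves stationarity below it. Corollary 2 shows that each value above it is optimal for exactly one drift rate.

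## 6 A lower bound for all estimators

Theorem 2 compares step rules. We next allow arbitrary algorithms, with unlimited memory and computation.

Let $P_z$ be a family of laws with positive densities $\pi_z$ relative to a common measure. Given the target path, draw independent observations $X_t\sim P_{z_t}$, and set $f(u,z)=\mathrm{KL}(P_z\|P_u)$. An *estimator* chooses $u_t$ in the product of spheres from the earlier observations and an independent random seed.

- **(A3) Isotropic likelihood.** The initial target has a density, all $\rho_i>0$, and the $\omega^i_t$ are drawn independently and uniformly from the unit tangent spheres. The function $f$ is continuous and is positive for $u\ne z$. Moreover, $\mathbb E_z\log^2(\pi_z/\pi_u)\le C\|u-z\|^2$, and there are $v_i>0$ such that, uniformly as $\|u-z\|\to0$,
$$f(u,z)=(1+o(1))\sum_i\frac{v_i}{2d_i}\|u^i-z^i\|^2.\tag{15}$$

For a smooth model, (15) says that the Fisher information is block diagonal, with isotropic blocks of trace $v_i$. This structure is automatic when the model is equivariant under separate orthogonal transformations of the blocks.

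**Theorem 4 (Almost-sure lower bound).** *Under (8) and (A3), every estimator satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{E_T}\ \ge\ L:=\frac12\sum_i\sqrt{\rho_iv_i}\qquad\text{almost surely.}\tag{16}$$

The proof compares the true experiment with one in which the estimator generates its own data. In the second experiment the target is independent of the estimates and can be run backward in time. This yields an exponential identity that bounds the information needed to stay near the target. Appendix C gives the details.

**Corollary 3 (Optimality of matched SGD).** *Assume (8) and (A3). Suppose the log-loss satisfies (A1) and (A2), together with the information identity $v_i(z)=v_i$. Then matched SGD has $R_T/E_T\to L$ almost surely on its tracking event.*

*The conditions on the loss hold for logistic regression, and for linear regression with nondegenerate Gaussian noise, with predictor $\sum_ib_i\langle w^i,x^i\rangle/\|w^i\|$, fixed gains $b_i>0$ and independent standard Gaussian inputs. In these models matched SGD attains (16) almost surely, from every initialization and for every $\eta>0$.*

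**Discussion and conclusion.** For a diffusing target, the best value of $\eta\lambda$ is a property of the data stream. The norm feedback supplies the dependence on noise, loss scale and initialization, separately in each block. Several restrictions remain. The drift must be centered and its rate known, and the optimizer has no momentum. Fixed drift is treated only in Section 4, where sufficiency in (7) is not proved for $\alpha<4/5$. For anisotropic Fisher information we claim only the comparisons of Theorem 2, since a matrix gain can improve on scalar steps.

## REFERENCES

L. Aitchison. Bayesian filtering unifies adaptive and non-adaptive neural network optimization methods. *NeurIPS*, 2020.

H. Amin, W.-K. Chang, and R. Khanna. When does scale-invariant optimization become unstable? An exact schedule law with weight decay. arXiv:2609.09116, 2026.

Anonymous. Reachability and control of directional steps in scale-invariant SGD. Submission to ICLR 2027, 2026.

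S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

M. Biehl and H. Schwarze. Learning drifting concepts with neural networks. *Journal of Physics A*, 26, 1993.

J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 24, 2023.

A. Defazio. Why gradients rapidly increase near the end of training. arXiv:2506.02285, 2025.

J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: Finite-horizon theory on the sphere. arXiv:2611.29579, 2026.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.

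A. Kosson, B. Messmer, and M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. *ICML*, 2024.

H. J. Kushner and J. Yang. Analysis of adaptive step-size SA algorithms for parameter tracking. *IEEE Transactions on Automatic Control*, 40, 1995.

Z. Li, K. Lyu, and S. Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *NeurIPS*, 2020.

Z. Li, S. Bhojanapalli, M. Zaheer, S. J. Reddi, and S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.

T. Sagawa and M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Physical Review Letters*, 104, 2010.

P. Tichavský, C. H. Muravchik, and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Transactions on Signal Processing*, 46, 1998.

T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.

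S. Vlaski, E. Rizk, and A. H. Sayed. Tracking performance of online stochastic learners. *IEEE Signal Processing Letters*, 2020.

R. Wan, Z. Zhu, X. Zhang, and J. Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. *NeurIPS*, 2021.

B. Widrow, J. M. McCool, M. G. Larimore, and C. R. Johnson. Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proceedings of the IEEE*, 64, 1976.

Q. Yu, X. Ma, X. Bin, and D. He. Your LR schedule may not be principled: Effective learning rate scheduling in weight-normalized training. arXiv:2610.40362, 2026.

## A THE TRACKING BENCHMARK

### A.1 Theorem 1: upper bound and necessity

Put $c(q)=S/\sqrt{U(q)}$ and $\tau=\sqrt{1-\alpha^2}/\alpha$. With $\tan\theta=\phi\sqrt{U(q)}$,

$$F(q,\phi)=q\cos\theta+c(q)\sin\theta\le M(q):=\sqrt{q^2+c(q)^2}=\sqrt{1-\frac{vS}{S+v}}.$$

The function $M$ increases with $|q|$. Equation (6) says $q_*=\alpha M(q_*)$, or equivalently $c(q_*)=\tau q_*$. Since $c$ decreases strictly to zero on $[0,1]$, this solution is unique. Also, for $q\in[0,1]$, the inequality $q\le\alpha M(q)$ holds exactly when $q\le q_*$.

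From $q_{t+1}\ge\alpha\min(q_t,0)$ we get $\liminf q_t\ge0$. Hence $\bar q:=\limsup q_t=\limsup|q_t|$ satisfies $\bar q\le\alpha M(\bar q)$. This proves part 1.

If $q_t\to q_*$, then $F(q_t,\phi_t)\to M(q_*)$. The maximizing angle in $[0,\pi/2]$ is unique and has tangent $c(q_*)/q_*=\tau$. Thus, with $U_*=U(q_*)$,

$$\phi_t\to\phi_*:=\frac{\tau}{\sqrt{U_*}}=\frac{S_*}{q_*U_*}.$$

The recurrence for $\phi_t$ then gives $B_t\to1+\tau^2=\alpha^{-2}$.

### A.2 Theorem 1: sufficiency

Let $B_t\to\alpha^{-2}$ and $\alpha\ge4/5$, so that $\tau\le3/4<\alpha$.

**The limit set.** We have $\phi_{t+1}\le B_t/(2\sqrt v)$. Thus $\phi_t$ is bounded, and $\phi_{t+1}/\phi_t$ is bounded away from zero. For large $t$, this ratio exceeds one whenever $\phi_t$ is below a fixed positive threshold. Hence $\inf_t\phi_t>0$.

The set $\Omega$ of limit points of $(q_t,\phi_t)$ is therefore a nonempty compact subset of $[0,q_*]\times(0,\infty)$. By taking subsequences, each point of $\Omega$ has a predecessor in $\Omega$ under (5) with $B=\alpha^{-2}$.

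Let $H(x)=x/(\alpha^2(1+x^2))$. The limiting step map is $\phi\mapsto H(\phi\sqrt U)/\sqrt U$, which decreases in $U$. The function $H$ increases on $(0,1]$, decreases afterward, and is at most one. Moreover, $H(h)=\tau$ at $h=\tau$ and $h=1/\tau$, and $H(x)-x$ has the sign of $\tau-x$.

**Upper bound on the step.** Let $\bar x=\max_\Omega\phi\sqrt{U_*}$. Since $U\ge U_*$ on $\Omega$, a predecessor of a maximizer gives $\bar x\le H(x)$ for some $x\le\bar x$. Hence $\bar x\le1$, and then $\bar x\le H(\bar x)$. Thus $\bar x\le\tau$, that is, $\phi\le\phi_*$ on $\Omega$.

**Lower bound on the step.** Let $\underline q=\min_\Omega q$, $\bar U=U(\underline q)$ and $\underline x=\min_\Omega\phi\sqrt{\bar U}$. Since $q_*\le\alpha$,

$$U_*\ge(1-\alpha^2)(1+v)\ge(1-\alpha^2)\bar U,\qquad\text{so}\qquad\phi_*\sqrt{\bar U}\le\frac1\alpha\le\frac1\tau.$$

A predecessor of a minimizer gives $\underline x\ge H(x)$ for some $x\in[\underline x,1/\tau]$. If $x<\tau$, then $H(x)>x\ge\underline x$, a contradiction. So $x\in[\tau,1/\tau]$ and $\underline x\ge\tau$. Thus $\phi\ge\underline\phi:=\tau/\sqrt{\bar U}$ on $\Omega$.

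**Monotonicity.** On $[0,q_*]\times(0,\phi_*]$, put $b=\phi q$ and $n^2=1+\phi^2U$. There $b\le S_*/U_*\le S/U$. Consequently,

$$n^3\partial_\phi F=S-bU\ge0,\qquad n^3\partial_qF=(1-2b)n^2+b^2+b\phi^2S\ge(1-b)^2n^2\ge0.$$

A predecessor of a point with first coordinate $\underline q$ now gives

$$\underline q\ge\alpha F(\underline q,\underline\phi)=\alpha^2\big(\underline q+\tau c(\underline q)\big).$$

This is $\tau\underline q\ge c(\underline q)$, so $\underline q\ge q_*$. Hence $q_t\to q_*$. □

### A.3 Proof of Corollary 1

For fixed $t$ and $D\to\infty$, we have $\|z_t\|\to1$ and $\|\xi_t\|^2\to v$ in probability. Each fresh Gaussian vector has vanishing inner product with the earlier iterates and targets. By induction, $(\langle u_t,z_t\rangle,\mu\Phi_t)$ converges in probability to the solution of (5) with $q_0=0$. The bound $\mathbb E\|z_t\|^2=1$ gives convergence of the mean alignment, and Theorem 1 applies.

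The Kalman prediction error $P_t=\mathbb E\|z_t-\mathbb E[z_t\mid X_{<t}]\|^2$ satisfies $P_0=1$ and

$$P_{t+1}=1-\alpha^2+\alpha^2\frac{vP_t}{P_t+v}.$$

This map is increasing, so $P_t\ge S_*$. Conditioning and Cauchy–Schwarz give $\mathbb E\langle\hat u_t,z_t\rangle\le\sqrt{1-P_t}\le q_*$. □

### A.4 Proof of Proposition 1

For $\alpha=1$, direct calculation gives

$$n_t^2S_{t+1}=S_t(1-\phi_tq_t)^2+v\phi_t^2.\tag{17}$$

Suppose one run has $1-q_t=O(1/t)$. Then (17) forces $\phi_t\to0$. Since $n_t=(q_t+\phi_tS_t)/q_{t+1}$, for large $t$,

$$\frac{v\phi_t^2}{4}\le\log n_t\le\log\frac{q_t}{q_{t+1}}+\frac{v\phi_t^2}{8}+CS_t^2.$$

Summing gives $\sum_{t\ge T}\phi_t^2=O(1/T)$. Thus $\prod_tn_t<\infty$, and $Q_t:=\prod_{j<t}B_j=O(\phi_t)$. Cauchy–Schwarz on dyadic intervals yields $\sum_{t<T}Q_t=O(\log T)$.

A second run with small $\phi'_0$ has $\phi'_t\le\phi'_0Q_t\le1/2$. By (17), $\log S'_{t+1}\ge\log S'_t-C\phi'_t$. Hence $S'_T\ge S_0T^{-C'\phi'_0}$ for $T\ge2$, with $C'$ independent of $\phi'_0$. This is not $O(1/T)$ when $C'\phi_0'<1$. □

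## B THE LOSS LAW AND TRACKING

In each block write $y_t=\epsilon_t/\Phi_t$, $V_t=\mathbb E[U_t\mid\mathcal F_t]$ and $A_t=\mathbb E[G_t\mid\mathcal F_t]$. Since $E_T\asymp T^{1-p}$ and $p\le1/2$, we have $1/\epsilon_T=O(E_T)$ and $T=O(E_T^2)$.

### B.1 Martingale and excursion estimates

We use two standard facts (Hall & Heyde, 1980). First, Burkholder's and Minkowski's inequalities give $\|\sum_jD_j\|_r\le C_r(\sum_j\|D_j\|_r^2)^{1/2}$ for martingale differences and $r\ge2$. Second, a locally square-integrable martingale with total conditional variance $\langle M\rangle_T$ satisfies, for each $\delta>0$,

$$M_T=O\big(1+\langle M\rangle_T^{1/2+\delta}\big)\quad\text{almost surely.}\tag{18}$$

Call a martingale difference sequence $\xi_t$ a *noise* if $\sup_t\mathbb E|\xi_t|^r<\infty$ for every $r$.

**Lemma 1 (Uniform noise bound).** *For a noise $\xi$ and $c>0$, with probability at least $1-C/t_1$,*

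$$\Big|\sum_{j=s}^{t-1}\epsilon_j^n\xi_j\Big|\le c+c\sum_{j=s}^{t-1}\epsilon_j^n\qquad(t>s\ge t_1,\ n\in\{1,2\}).$$

*The constant $C$ depends only on $c$, $p$ and the moment bounds.*

*Proof.* Let $n=1$ and $\Sigma=\sum_{j=s}^{t-1}\epsilon_j$. The sum has $L^r$ norm at most $C(\epsilon_s\Sigma)^{1/2}$. So the pair $(s,t)$ fails with probability at most $C(\epsilon_s/(1+\Sigma))^{r/2}$.

If $t\le2s$, then $\epsilon_s\le2\epsilon_t$. Otherwise $\Sigma\ge t\epsilon_t/2\ge1/(2\epsilon_t)$. In both cases $\epsilon_s/(1+\Sigma)\le2\epsilon_t$. Take $r=6/p$ and sum the bound $Ct^{-3}$ over all pairs.

For $n=2$, note that the partial sums of $\pm\epsilon_j\xi_j-c\epsilon_j$ starting at $s$ are at most $c$. By Abel summation, this remains true after weighting by the decreasing factors $\epsilon_j\le1$. □

Almost surely, therefore, for every $c>0$ the bounds hold from some time on. In particular, $\epsilon_t\xi_t\to0$ and $\sum_{t<T}\epsilon_t\xi_t=o(E_T)$. Taking $\xi_t=U_t-V_t$ gives

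$$\epsilon_tU_t\to0,\qquad\sum_{t<T}\epsilon_tU_t=O(E_T).\tag{19}$$

**Lemma 2 (Excursions).** *Let $l<h\le\infty$, $\gamma>0$, and $\nu_t\ge0$ with $\sum_t\nu_t=\infty$. Suppose a real sequence $(x_t)_{t\ge t_1}$ satisfies:*

- *(a) $x_t\le l$ implies $x_{t+1}\le l+\gamma$;*
- *(b) $x_t-x_s\le\gamma-\sum_{j=s}^{t-1}\nu_j$ whenever $x_s,\dots,x_{t-1}\in(l,h)$.*

*If $b:=\max(x_{t_1},l+\gamma)+\gamma<h$, then $x_t\le b$ for all $t\ge t_1$, and eventually $x_t\le l+2\gamma$.*

*Proof.* An excursion above $l$ starts at a value at most $b-\gamma$. By (b) and induction, it rises by at most $\gamma$ and stays below $h$. It ends because $\sum\nu_t=\infty$. By (a), every excursion after the first starts at a value at most $l+\gamma$. □

### B.2 The norm feedback

**Lemma 3 (Step calibration).** *For SGD with (9), almost surely,*

$$\liminf V_t\le\kappa\liminf y_t^2\le\kappa\limsup y_t^2\le\limsup V_t,$$

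*and the steps are regular. For each compact $K\subset(0,\infty)$ there is a compact $K'\subset(0,\infty)$ such that, if $y_{t_0}\in K$, then $y_t\in K'$ for all $t$ with probability at least $1-C/t_0$.*

*Proof.* Equations (1) and (9) give

$$y_{t+1}=\frac{y_t+\epsilon_t^2U_t/y_t}{1+\kappa_t\epsilon_t^2}.\tag{20}$$

Put $x_t=y_t^2$, $\sigma_t=(1+\kappa_t\epsilon_t^2)^{-2}\to1$ and $\tilde\kappa_t=(1-\sigma_t)/(2\epsilon_t^2)\to\kappa$. With the noise $\xi_t=\sigma_t(U_t-V_t)$,

$$x_{t+1}-x_t=2\epsilon_t^2\left(\sigma_tV_t-\tilde\kappa_tx_t+\xi_t+\frac{\sigma_t(\epsilon_tU_t)^2}{2x_t}\right).\tag{21}$$

Suppose $0<v_-\le V_t\le v_+$ for $t\ge t_1$, and fix $0<\gamma<v_-/(4\kappa)$. Work on the event of Lemma 1, with $c$ small and $t_1$ large.

When $x_t<v_-/\kappa-\gamma$, the bracket in (21) is at least $\kappa\gamma/2+\xi_t$. Also $x_{t+1}\ge\sigma_tx_t$ always. Lemma 2 therefore applies to $-x_t$, with $l=\gamma-v_-/\kappa$, $h=\infty$ and $\nu_t$ proportional to $\epsilon_t^2$. It gives

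$$x_t\ge\min(x_{t_1},\,v_-/\kappa-2\gamma)-\gamma\qquad(t\ge t_1),$$

and eventually $x_t\ge v_-/\kappa-3\gamma>0$.

Once $x_t$ has a positive lower bound, the last term in the bracket is uniformly small, because $\epsilon_tU_t\le2c/\sigma_t+v_+\epsilon_t$. Upward increments are then $O(\epsilon_t)$. When $x_t>v_+/\kappa+\gamma$, the bracket is at most $-\kappa\gamma/4+\xi_t$. Lemma 2 bounds $x_t$ above and gives $x_t\le v_+/\kappa+3\gamma$ eventually. Letting $\gamma\to0$ proves the limits.

For the uniform statement, use the global bounds on $V_i$, take $t_1=t_0$, and also require $\gamma<(\min K)^2/2$. Small values of $t_0$ are covered by enlarging $C$.

Finally, $B_t=1+O(\epsilon_t^2)$, so

$$\Phi_{t+1}^{-1}-\Phi_t^{-1}=(B_t^{-1}-1)\Phi_t^{-1}+\Phi_tU_t/B_t=O\big(\epsilon_t(1+U_t)\big).$$

Together with (19), this proves (10). □

### B.3 Summing the balance identity

**Lemma 4 (Block balance).** *Consider one block of a regular rule, and put $\Sigma_T=\sum_{t<T}(1-q_t^2)$. Let $s\in\{-1,1\}$ and $\delta>0$. Almost surely on $\{q_t\to s\}$,*

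$$\sum_{t<T}A_t=\frac s2\sum_{t<T}\epsilon_t\Big(\frac{V_t}{y_t}+\rho y_t\Big)+o(E_T)+O\big((E_T+\Sigma_T)^{1/2+\delta}\big).\tag{22}$$

*Proof.* Sum (4). Summation by parts turns its first term into

$$\frac{q_T-s}{\Phi_T}-\frac{q_{t_0}-s}{\Phi_{t_0}}-\sum_{t<T}(q_{t+1}-s)\big(\Phi_{t+1}^{-1}-\Phi_t^{-1}\big),$$

which is $o(E_T)$ by (10). By (19), $n_t\to1$ and $q_t^+\to s$. The middle term of (4) therefore sums to $\frac s2\sum_{t<T}\epsilon_t(U_t/y_t+\rho y_t)+o(E_T)$.

Three martingales remain, with increments $G_t-A_t$, $\Phi_t(U_t-V_t)$ and $\sqrt\rho\,y_tW_t$. Tangency gives

$$G_t^2\le U_t(1-q_t^2),\qquad|W_t|\le\sqrt{1-q_t^2}+\Phi_t\sqrt{U_t}.$$

All three conditional variances are thus $O(1-q_t^2+\epsilon_t^2)$. Apply (18). □

### B.4 Proof of Theorem 2

Work on the tracking event of a regular rule, and sum (22) over blocks with $s=1$. By (A2), the left side is $kR_T+o(R_T)+O(1)$.

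Let $k'=\max(k,2)$. Eventually $\sum_i(1-(q_t^i)^2)\le\|u_t-z_t\|^2\le Cf(u_t,z_t)^{2/k'}$. Hölder's inequality and $T=O(E_T^2)$ give, in each block,

$$\Sigma_T=O\big(1+T^{1-2/k'}R_T^{2/k'}\big)=O\big((E_T+R_T)^{2-2/k'}\big).$$

For small $\delta$, the last error in (22) is therefore $o(E_T+R_T)$. The main term is $O(E_T)$, so $R_T=O(E_T)$. By uniform continuity, $V_t^i-v_i(z_t)\to0$. This proves (13).

**Part 1.** Lemma 3 gives $(y_t^i)^2\to v_i/\kappa_i$, and substitution in (13) gives (11). The lower bound follows from $\Phi v+\rho\epsilon^2/\Phi\ge2\epsilon\sqrt{\rho v}$. The limit in (11) equals this bound exactly when every $\kappa_i=\rho_i$.

**Part 2.** Let a bar denote the average over $t<T$ with weights $\epsilon_t$. For any bounded sequence $b_t$, summation by parts gives

$$\sum_{t<T}\frac{b_{t+1}-b_t}{\epsilon_t}=O(1/\epsilon_T)=o(E_T),$$

since $p<1/2$. Apply this to $y_t$ and $y_t^2$, using (20) and (21). The noise and remainder terms average to zero by (18) and (19). In each block we obtain

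$$\overline{v/y}=\kappa\,\overline y+o(1),\qquad\overline v=\kappa\,\overline{y^2}+o(1).$$

For $\kappa=\rho$, Cauchy–Schwarz gives

$$\overline{v/y}+\rho\,\overline y=2\rho\,\overline y+o(1)\le2\sqrt{\rho\,\overline v}+o(1).$$

For $\Phi_t=c\epsilon_t$, the same average is $c\,\overline v+\rho/c\ge2\sqrt{\rho\,\overline v}$. Insert both bounds in (13). □

### B.5 Proof of Theorem 3

**Part 1.** Fix a block and put $e_t=1-q_t$. By Lemma 3, $y_t$ eventually lies in a deterministic compact interval $K'\subset(0,\infty)$. Equations (4) and (19) then give

$$e_{t+1}-e_t=-\epsilon_t\big(A_t/y_t+\xi_t+o(1)\big),$$

with the noise $\xi_t=\big((G_t-A_t)/y_t+\sqrt\rho\,W_t\big)\mathbf 1_{\{y_t\in K'\}}$.

These increments tend to zero. By (14), $A_t/y_t$ has a positive lower bound while $e_t\in(\gamma,2-\gamma)$. For each small $\gamma$, Lemma 1 therefore gives hypotheses (a) and (b) of Lemma 2 from some time on, with $l=\gamma$, $h=2-\gamma$ and $\nu_t$ proportional to $\epsilon_t$.

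If $\liminf e_t<2$, start Lemma 2 at a late time with $e_{t_1}<2-2\gamma$. It gives $\limsup e_t\le3\gamma$ for every small $\gamma$. Hence $q_t\to1$ or $q_t\to-1$.

In the second case, (14) and Lemma 4 with $s=-1$ and $\delta=1/4$ give

$$\mu\Sigma_T\le-cE_T+o(E_T+\Sigma_T)$$

for some $c>0$. This is impossible, so $q_t\to1$ in every block.

**Part 2.** By Lemma 3, outside an event of probability $C/t_0$, all $y_t^i$ stay in a fixed compact set $K'$. Then $N_t=\sum_iy^i_te^i_t$ is comparable to $\|u_t-z_t\|^2$. Equations (4) and (20) give

$$N_{t+1}-N_t=-\epsilon_tA(u_t,z_t)+\epsilon_t\xi_t+O\Big(\epsilon_t^2\big(1+\textstyle\sum_iU^i_t\big)\Big),$$

with a deterministic implied constant and the noise

$$\xi_t=\sum_i\big(A^i_t-G^i_t-\sqrt{\rho_i}\,y^i_t\mathbf 1_{\{y^i_t\in K'\}}W^i_t\big).$$

By (A2), there are $h,\mu'>0$ such that $A\ge\mu'N_t^{k/2}$ whenever $N_t<h$. Choose $\delta$ so that $N_{t_0}\le h/2$.

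Apply Lemma 1 from time $t_0$ to $\xi_t$ and to each $U^i_t-V^i_t$, with a small fixed $c$. For large $t_0$, outside a further event of probability $C/t_0$, Lemma 2 applies with $l=\gamma=h/4$. It gives $N_t\le3h/4$ for all $t$. On this event, Lemma 2 applies again almost surely from later times, with arbitrarily small $l=\gamma$. Hence $N_t\to0$. □

## C THE LOWER BOUND AND THE EXAMPLES

### C.1 A time-reversal identity

By absolute continuity, it suffices to prove Theorem 4 for a uniform initial target. Let $\mathsf K_t$ be the target's transition kernel. In each block, $(z_t,z_{t+1})$ is an orthogonally invariant pair with a fixed inner product, so it is exchangeable. Thus $\mathsf K_t$ is reversible for the uniform law. In particular, the law of $z_t$ given $z_{t+1},\dots,z_T$ is $\mathsf K_t(z_{t+1},\cdot)$.

Define

$$\mathcal I_T=\sum_{t<T}\log\frac{\pi_{z_t}(X_t)}{\pi_{u_t}(X_t)}.$$

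By (A3) and compactness, $f\ge c\|u-z\|^2$ everywhere. The increments of $\mathcal I_T$ therefore have conditional mean $f(u_t,z_t)$ and conditional variance at most $Cf(u_t,z_t)$. By (18),

$$\mathcal I_T=R_T+o(R_T+E_T).\tag{23}$$

Let $\mathbb Q$ be the law under which $X_t$ is drawn from $P_{u_t}$ and the target moves as before. On $\mathcal F_T$ we have $d\mathbb Q/d\mathbb P=e^{-\mathcal I_T}$. Under $\mathbb Q$, the whole sequence of estimates is independent of the target path.

For bounded measurable functions $\chi_t(z)$ that may also depend on $u_t$, put

$$\Lambda_T=\prod_{t<T}\frac{e^{-\chi_t(z_t)}}{(\mathsf K_te^{-\chi_t})(z_{t+1})}.$$

Under $\mathbb Q$, condition on the estimates and integrate out $z_{t_0},z_{t_0+1},\dots$ in that order. Each factor integrates to one. Hence $\mathbb E_{\mathbb P}[\Lambda_Te^{-\mathcal I_T}]=1$. Markov's inequality and Borel–Cantelli give $\mathcal I_T+2\log T\ge\log\Lambda_T$ for all large $T$, almost surely. Equivalently,

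$$\mathcal I_T+2\log T\ge\sum_{t<T}\big(\chi_t(z_{t+1})-\chi_t(z_t)\big)+\sum_{t<T}J_t(z_{t+1}),\tag{24}$$

where

$$J_t(z)=-\log\mathbb E\,e^{-\Delta},\qquad\Delta=\chi_t(z')-\chi_t(z),\qquad z'\sim\mathsf K_t(z,\cdot).$$

### C.2 Proof of Theorem 4

Fix $\gamma\in(0,1)$. Write $q_i=\langle u^i,z^i\rangle$ and $e_i=1-q_i=\frac12\|u^i-z^i\|^2$. By (A3), there is $\delta'>0$ such that

$$\tilde f(u,z):=\min\Big(\sum_i\frac{v_ie_i}{d_i},\ \delta'\Big)\le(1+\gamma)f(u,z)\qquad\text{for all }u,z.$$

Since $\sqrt{\tilde f}$ is Lipschitz in $z$,

$$\tilde f(u_t,z_{t+1})\le(1+\gamma)\tilde f(u_t,z_t)+C_\gamma\epsilon_t^2.\tag{25}$$

**The test function.** With $u=u_t$, put $N(z)=\sum_i\sqrt{v_i/\rho_i}\,e_i$ and $\chi_t=\psi(N)/\epsilon_t$. Here $\psi$ is smooth, $0\le\psi'\le1$, $\psi'=1$ on $[0,\delta]$, and $\psi'=0$ on $[2\delta,\infty)$. We claim that for small $\delta$ and all large $t$, uniformly in $u$ and $z$,

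$$|\Delta|\le\gamma,\qquad\mathbb E\Delta^2\le2\tilde f+C\epsilon_t^2,\qquad\mathbb E\Delta\ge(1-\gamma)L\epsilon_t-\gamma\tilde f.\tag{26}$$

By (3) and (8),

$$\frac{N(z')-N(z)}{\epsilon_t}=\epsilon_t\sum_i\frac{\sqrt{\rho_iv_i}\,q_i}{1+\alpha_t^i}-\sum_i\sqrt{v_i}\,\langle u^i,\omega^i\rangle.\tag{27}$$

The inner products are independent and centered. They are bounded by $\sqrt{2e_i}$ and have variances $(1-q_i^2)/d_i\le2e_i/d_i$. For large $t$, we have $|N(z')-N(z)|\le\delta/2$.

If $N(z)\ge3\delta$, then $\Delta=0$. Otherwise $|\Delta|$ is at most the absolute value of (27), which is $O(\sqrt\delta+\epsilon_t)$. In that case the truncation in $\tilde f$ is inactive for small $\delta$. This proves the first two bounds.

If $N(z)\le\delta/2$, then $\Delta$ equals (27), and every $q_i\ge1-\gamma$ for small $\delta$. This gives the third bound. If $N(z)>\delta/2$, Taylor's theorem gives $|\mathbb E\Delta|\le C_\delta\epsilon_t$, while $\tilde f$ is bounded below by a positive constant. The third bound then holds for large $t$.

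**The two sums.** Below, $C$ in the terms $C\gamma$ is an absolute constant. Under $\mathbb P$, the law of $z_{t+1}$ given $\mathcal F_t$ is $\mathsf K_t(z_t,\cdot)$. By (26) and (18), the first sum in (24) is at least

$$(1-\gamma)LE_T-C\gamma R_T-o(R_T+E_T).$$

For $|x|\le\gamma$ we have $e^{-x}\le1-x+\frac12e^\gamma x^2$. Hence $J_t\ge\mathbb E\Delta-\frac12e^\gamma\,\mathbb E\Delta^2$. By (25) and (26), the second sum in (24) is at least

$$(1-\gamma)LE_T-(1+C\gamma)R_T-o(E_T).$$

Combining these bounds with (23) and (24) gives

$$(2+C\gamma)R_T\ge2(1-\gamma)LE_T-o(R_T+E_T).$$

Let $T\to\infty$, and then let $\gamma\to0$ along a sequence. □

### C.3 Proof of Corollary 3 and examples

Equation (15) gives $f\asymp\|u-z\|^2$ near the diagonal, so the Euler relation in (A2) has $k=2$. The first claim of Corollary 3 is then (11) with $\kappa_i=\rho_i$.

**Logistic and linear regression.** Let $s(u)=\sum_ib_i\langle u^i,x^i\rangle$, and let $Y$ be the label. Up to terms independent of $u$, the log-loss is $(\Psi(s(u))-Ys(u))/\varsigma$. For logistic regression, $\Psi(s)=\log(1+e^s)$ and $\varsigma=1$. For linear regression, $\Psi(s)=s^2/2$ and $\varsigma$ is the noise variance.

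The law of $s(u)$ does not depend on $u$, and $\mathbb E[Y\mid x]=\Psi'(s(z))$. Gaussian integration by parts therefore gives

$$f(u,z)=\varsigma^{-1}\,\mathbb E\big[\Psi'(s(z))(s(z)-s(u))\big]=\sum_i\mu_i(1-q_i),\qquad\mu_i=\frac{b_i^2\,\mathbb E\Psi''(s(z))}{\varsigma}>0.$$

Thus $A_i=\mu_i(1-q_i^2)$. This gives (14), (A2), and (15) with $v_i=d_i\mu_i$.

The gradients have all moments. Their mean energies are continuous, and they are positive because $\operatorname{Var}(Y\mid x)=\varsigma\Psi''(s(z))>0$. At $u=z$, the tangential part of $x^i$ is independent of $(s(z),Y)$, so $V_i(z,z)=d_i\mu_i=v_i$. The log-likelihood ratio is at most $\|u-z\|$ times a variable with uniformly bounded second moment. Hence all conditions on the loss hold, and Theorem 3(1) gives almost-sure tracking. □

**Anisotropic inputs.** Let $x\sim N(0,H)$ with $H\succ0$, and put $s(u)=\langle u,x\rangle/\|u\|_H$. Let $Y$ be $s(z)$ plus independent nondegenerate Gaussian noise, and use the loss $\frac12(Y-s(u))^2$. If $c_H$ is the cosine of $u$ and $z$ in the $H$-inner product, then

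$$f=1-c_H,\qquad A=\frac{\|z\|_H}{\|u\|_H}(1-c_H^2),\qquad1-c_H^2=\min_r\frac{\|z-ru\|_H^2}{\|z\|_H^2}\ge\frac{1-q^2}{\operatorname{cond}(H)}.$$

Thus (A1), (A2) and (14) hold. For $p<1/2$ and $\rho>0$, matched SGD satisfies (12) almost surely from every initialization.
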